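# Lipschitz upper semicontinuity in faithfully convex and piecewise linear-quadratic optimization via local directional invariance

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Camacho, Cánovas and Parra proved that the Lipschitz upper semicontinuity modulus of the argmin mapping of a canonically perturbed linear program is the largest calmness modulus at the extreme points of the nominal optimal set. We prove this equality, and its Hölder version of every order, when the objective is the sum of a faithfully convex function (for instance, a convex analytic one) and a convex piecewise linear-quadratic function. Under linear constraints, no boundedness, uniqueness or constraint qualification is needed. Faithfully convex constraints are admitted when the nominal optimal set is bounded and the argmin mapping is upper semicontinuous. The equality can fail for a general smooth convex objective. For linear and convex quadratic programs we also give point-based formulae for the calmness moduli and for the sharp constant on every ball around the nominal parameter. The ball of infinite radius yields the two Hoffman moduli whose computation those authors left open.

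**KEYWORDS** Lipschitz upper semicontinuity; calmness; argmin mapping; Hoffman modulus; piecewise linear-quadratic functions

**MATHEMATICS SUBJECT CLASSIFICATIONS** 90C31; 49J53; 90C25; 90C20; 90C05

## 1. Introduction and motivation

This paper studies the rate at which optimal solutions can move away from a nominal optimal set in the parameterized convex problem

$$
\begin{aligned}\pi:\quad&\text{minimize}&&f(x,b)+h(x,b)+c'x\\&\text{subject to}&&g_i(x,b)\le0,\quad i\in I.\end{aligned}\tag{1}
$$

Here $x\in\mathbb R^n$ is the variable, the prime denotes transposition, and $I$ is finite and possibly empty. The parameter $\pi\equiv(c,b)\in\mathbb R^n\times\mathbb R^m$ varies around $\bar\pi\equiv(\bar c,\bar b)$. The data are of two kinds.

- The functions $f,g_i:\mathbb R^n\times\mathbb R^m\to\mathbb R$ are *faithfully convex* [1]: each is convex, and if it is affine on a nondegenerate segment, then it is affine on the whole line through that segment. Examples are convex real-analytic functions and compositions of finite strictly convex functions with affine maps.
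- The function $h:\mathbb R^n\times\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is proper, convex and *piecewise linear-quadratic* (PLQ) [2]: its domain is a finite union of convex polyhedra, on each of which $h$ is a polynomial of degree at most two. Linear constraints are included in $h$.

Model (1) thus covers linear programming (LP), convex quadratic and convex polynomial programming, and $\ell_1$-regularized least squares and logistic regression.

We write $\mathcal F^{op}(\pi)$ for the set of optimal solutions of (1) with finite objective value, and assume throughout that $\bar S:=\mathcal F^{op}(\bar\pi)$ is nonempty. The norm $\|\cdot\|$ on $\mathbb R^n$ is arbitrary, $\|\cdot\|_*$ is its dual, and $\|(c,b)\|:=\max\{\|c\|_*,\|b\|_\infty\}$.

Our starting point is the theorem of Camacho, Cánovas and Parra [3, Theorem 4.2]. For the problem of minimizing $c'x$ subject to $Ax\le b$, it states that

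$$
\operatorname{Lipusc}\mathcal F^{op}(\bar\pi)=\max_{x\in\mathcal E^{op}(\bar\pi)}\operatorname{clm}\mathcal F^{op}(\bar\pi,x).\tag{2}
$$

Here Lipusc and clm are the Lipschitz upper semicontinuity and calmness moduli, and $\mathcal E^{op}(\bar\pi)$ is the set of extreme points of $\bar S$ modulo its lineality space; see Section 2. The analogous statement for feasible sets comes from [4].

For linear and convex quadratic programs, finiteness of the left side of (2) goes back to Robinson [5]; see Klatte [6] for more general quadratic models. The calmness moduli in LP were computed in [7]. After [3], exact formulae were found for the global Hoffman constant of the LP argmin mapping [8] and for the Lipschitz upper semicontinuity modulus of fully perturbed linear inequality systems [9]. Paper [10] computes the Lipschitz modulus of convex quadratic programs, which is finite only if the optimal solution is unique. Closest to our subject, Camacho [11, Theorem 1] showed that, for an outer semicontinuous and locally compact multifunction, Lipusc is the supremum of the calmness moduli over the *whole* nominal image. That result gives no reduction to extreme points and excludes unbounded images.

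We work under either of the following conditions:

- **(A)** $I=\emptyset$, that is, all constraints are linear.
- **(B)** $\bar S$ is bounded and $\sup_{z\in\mathcal F^{op}(\pi)}d(z,\bar S)\to0$ as $\pi\to\bar\pi$.

The limit condition in (B) is necessary for Lipschitz upper semicontinuity. For bounded $\bar S$ it follows from the Slater condition (Remark 4.1).

**Remark 1.1:** The paper improves [3, Theorem 4.2] in two directions.

(i) Theorem 4.1 proves (2) for model (1) under (A) or (B), together with its Hölder version of any order. Under (A) the maximum is still over a finite set.

(ii) For linear and convex quadratic programs, Theorem 5.1 gives an extreme point formula for the sharp constant on a ball of any radius $\rho\in\,]0,+\infty]$ around $\bar\pi$, whereas (2) concerns only the limit $\rho\downarrow0$. The case $\rho=+\infty$ solves the problem left open in [3, Section 5.1]. Theorem 5.2 and Corollary 5.1 make (2) explicit for quadratic objectives and for faithfully convex $C^2$ objectives under linear constraints.

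The proof in [3] discards the perturbations of $c$ and then uses a directional convexity of the graph of $\mathcal F^{op}$. The first step already fails for quadratic objectives (Example 5.2). Moreover, convexity and smoothness alone do not imply (2).

**Example 1.1:** Let $\gamma>0$ and $\varphi(x_1):=1+\gamma(1-x_1^2)$. In $\mathbb R^2$ with the maximum norm, consider

$$
\text{minimize }\ \frac{x_2^2}{2\varphi(x_1)}+c'x\quad\text{subject to}\quad -b_1\le x_1\le b_2,\quad -b_3\le x_2\le b_4,
$$

with $\bar c=0$ and $\bar b=(1,1,1,1)'$. Since $\varphi$ is concave and positive near $[-1,1]$, the objective is convex and $C^\infty$ on a neighbourhood of the nominal feasible set. We have $\bar S=[-1,1]\times\{0\}$.

For $\pi$ near $\bar\pi$, every optimal $z$ satisfies $z_2=-c_2\varphi(z_1)$, so $d(z,\bar S)\le\max\{1,\varphi(z_1)\}\|\pi-\bar\pi\|$. Hence the calmness moduli at $(\pm1,0)'$ are at most $1$. However, for $c=(0,-\mu)'$ with small $\mu>0$ and $b=\bar b$, the unique optimal solution is $(0,(1+\gamma)\mu)'$. The left side of (2) is therefore at least $1+\gamma$.

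In this example, extreme points of the perturbed optimal sets converge to a non-extreme point of $\bar S$. In LP this cannot happen [12, Lemma 2]. We exclude it for model (1) by showing that, near the midpoint of a segment in $\bar S$, the perturbed optimal sets are locally invariant in the direction of that segment.

The paper is organized as follows. Section 2 collects definitions and known results. Section 3 proves the local directional invariance, and Section 4 derives the extreme point formula. Section 5 contains the point-based expressions, and Section 6 gives some conclusions.

## 2. Preliminaries

We write conv, cone, span and extr for the convex hull, conical convex hull, linear hull and set of extreme points, with $\operatorname{cone}\emptyset=\{0\}$. The distance associated with $\|\cdot\|_*$ is $d_*$. We use the conventions $\inf\emptyset=+\infty$, $\sup\emptyset=0$, $0/0=0$, $1/0=+\infty$ and $1/(+\infty)=0$.

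### 2.1. Moduli of the optimal set mapping

Put $\Delta(\pi):=\sup_{z\in\mathcal F^{op}(\pi)}d(z,\bar S)$. For $q>0$ and $x\in\bar S$, define

$$
\operatorname{Lipusc}_q\mathcal F^{op}(\bar\pi):=\limsup_{\pi\to\bar\pi}\frac{\Delta(\pi)}{\|\pi-\bar\pi\|^q},\qquad
\operatorname{clm}_q\mathcal F^{op}(\bar\pi,x):=\limsup_{\substack{(\pi,z)\to(\bar\pi,x)\\ z\in\mathcal F^{op}(\pi)}}\frac{d(z,\bar S)}{\|\pi-\bar\pi\|^q}.
$$

For $q=1$ we omit the subscript and recover the usual moduli [3, Section 2]. Clearly,

$$
\operatorname{Lipusc}_q\mathcal F^{op}(\bar\pi)\ge\operatorname{clm}_q\mathcal F^{op}(\bar\pi,x)\quad\text{for all }x\in\bar S.\tag{3}
$$

The *Hoffman modulus* at $\bar\pi$ is $\operatorname{Hof}\mathcal F^{op}(\bar\pi):=\sup_\pi\Delta(\pi)/\|\pi-\bar\pi\|$. Restricting this supremum to $c=\bar c$ gives $\operatorname{Hof}\mathcal F^{op}_{\bar c}(\bar b)$. These moduli differ from the global constants of [8], in which the nominal parameter varies too.

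### 2.2. Lineality spaces and extreme points

Suppose a closed proper convex function $\varphi$ is finite and affine, with slope $\beta$, along some line with direction $e$. Then [13, Theorem 8.8] gives

$$
\varphi(w+\tau e)=\varphi(w)+\tau\beta\quad\text{for all }w\text{ and all }\tau\in\mathbb R.\tag{4}
$$

Such directions form a linear subspace, denoted by $\operatorname{lin}\varphi$. For a faithfully convex function, (4) holds as soon as $\varphi$ is affine on a segment with direction $e$.

Let $\Phi$ equal $f+h$ where all $g_i\le0$, and $+\infty$ elsewhere. This function is closed, proper and convex. Put $L:=\{e\in\mathbb R^n:(e,0)\in\operatorname{lin}\Phi\}$.

If $\pi\in\operatorname{dom}\mathcal F^{op}$, the objective of (1) must have zero slope along $L$, so $\mathcal F^{op}(\pi)+L=\mathcal F^{op}(\pi)$. Conversely, every line in $\mathcal F^{op}(\pi)$ is parallel to $L$. Thus the closed convex set $\mathcal F^{op}(\pi)\cap L^\perp$ contains no lines, and

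$$
\mathcal E^{op}(\pi):=\operatorname{extr}\big(\mathcal F^{op}(\pi)\cap L^\perp\big)
$$

is nonempty. In LP we have $L=\ker A$, and this is the set used in [3].

### 2.3. PLQ functions and polyhedral multifunctions

A multifunction is *polyhedral* if its graph is a finite union of convex polyhedra. Its domain is then closed.

**Proposition 2.1 ([2, Propositions 10.21 and 12.30]):** *Let $\varphi$ be proper, convex and PLQ. Then $\operatorname{dom}\varphi$ is a polyhedron on which $\varphi$ is continuous, and $\partial\varphi$ is a polyhedral multifunction. For each $w\in\operatorname{dom}\varphi$, the set $\partial\varphi(w)$ is a nonempty polyhedron whose support function is the directional derivative $\varphi'(w;\cdot)$.*

**Theorem 2.1 ([5, 14]):** *Let $\mathcal G$ be a polyhedral multifunction and $\bar\theta\in\operatorname{dom}\mathcal G$. There is $\ell\ge0$ such that $d(z,\mathcal G(\bar\theta))\le\ell\|\theta-\bar\theta\|$ for all $\theta$ near $\bar\theta$ and all $z\in\mathcal G(\theta)$. If $\operatorname{gph}\mathcal G$ is a convex polyhedron, this holds for all $\theta$.*

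## 3. Local directional invariance of $\mathcal F^{op}$

A convex PLQ function need not be faithfully convex. Nevertheless, it satisfies a local form of (4), even when the segment crosses from one piece to another.

**Lemma 3.1:** *Let $\varphi$ be proper, convex and PLQ. Suppose that $\varphi(w+\tau e)=\varphi(w)+\tau\beta\in\mathbb R$ for all $\tau$ in an open interval containing $0$. Then there is an open ball $U$ centred at $w$ such that*

$$
\varphi(\tilde w+\tau e)=\varphi(\tilde w)+\tau\beta\quad\text{whenever }\tilde w,\ \tilde w+\tau e\in U.
$$

**Proof:** After scaling $e$ and $\beta$, we may assume that the interval contains $[-1,1]$. Let $P_j$ be the pieces of $\varphi$ and $\varphi_j$ the corresponding polynomials. The cone $C:=\operatorname{cone}(\operatorname{dom}\varphi-w)$ contains $\pm e$, so $C+\mathbb Re=C$. Choose $U$ so small that $U\cap\operatorname{dom}\varphi=U\cap(w+C)$ and every piece meeting $U$ contains $w$.

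An affine minorant of $\varphi$ that touches it at one point of the given open segment agrees with it on the whole segment. Hence $\partial\varphi(w\pm e)=\partial\varphi(w)$, and Proposition 2.1 gives $\varphi'(w\pm e;\cdot)=\varphi'(w;\cdot)$.

Fix $y\in C$ with $w+y\in U$. The three functions $t\mapsto\varphi(w+ty)$ and $t\mapsto\varphi(w\pm e+ty)$ have the same finite right derivative at $0$. Each of them is a polynomial for small $t\ge0$. Therefore

$$
\varphi(w+ty\pm e)-\varphi(w+ty)=\pm\beta+O(t^2)\quad\text{as }t\downarrow0.
$$

By convexity,

$$
\varphi(w+ty)-\varphi(w+ty-e)\le\varphi'(w+ty;e)\le\varphi(w+ty+e)-\varphi(w+ty),
$$

and so

$$
\varphi'(w+ty;e)=\beta+O(t^2).\tag{5}
$$

Some piece $P_j$ contains $w+y+\tau e$ for all small $\tau\ge0$. It also contains $w$, and hence it contains $w+ty+t\tau e$ for these $\tau$ and all $t\in[0,1]$. Consequently

$$
\varphi'(w+ty;e)=\nabla\varphi_j(w+ty)'e\quad\text{for all }t\in\,]0,1].
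$$

The right side is affine in $t$, so (5) forces it to equal $\beta$ identically. Taking $t=1$, we obtain $\varphi'(\cdot\,;e)=\beta$ throughout $U\cap\operatorname{dom}\varphi$.

Finally, a segment in $U$ parallel to $e$ is either contained in $\operatorname{dom}\varphi$ or disjoint from it. In the first case $\varphi$ has constant slope $\beta$ on it. In the second, both sides of the asserted identity are $+\infty$. ■

**Theorem 3.1:** *Let $x\pm e\in\bar S$. Then there is $\varepsilon>0$ such that*

$$
z\in\mathcal F^{op}(c,b),\quad\|z-x\|\le\varepsilon,\quad\|b-\bar b\|_\infty\le\varepsilon\quad\Longrightarrow\quad z\pm\varepsilon e\in\mathcal F^{op}(c,b).
$$

**Proof:** The sum $f+h$ is affine on the segment $[x-e,x+e]\times\{\bar b\}$, so both convex summands are affine there. Thus $f$ satisfies (4) in the direction $(e,0)$, and Lemma 3.1 applies to $h$ at $(x,\bar b)$.

If $g_i(x,\bar b)=0$, then $g_i$ is nonpositive on the segment and vanishes at its midpoint. It therefore vanishes on the segment, and by (4) it is invariant under translations along $(e,0)$. The other $g_i$ are negative near $(x,\bar b)$.

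Hence there are $\beta\in\mathbb R$ and $\varepsilon>0$ such that $\Phi(z\pm\varepsilon e,b)=\Phi(z,b)\pm\varepsilon\beta$ whenever $\|z-x\|\le\varepsilon$ and $\|b-\bar b\|_\infty\le\varepsilon$. If such a $z$ is optimal for $(c,b)$, then $\pm(\beta+c'e)\ge0$. Thus $\beta+c'e=0$, and both points $z\pm\varepsilon e$ are optimal. ■

**Example 3.1 (Example 1.1 revisited):** The unique optimal solutions $(0,(1+\gamma)\mu)'$ converge to the midpoint of $\bar S$, so the conclusion of Theorem 3.1 fails. The objective is constant along $\bar S$, but not along nearby parallel segments.

## 4. Lipschitz upper semicontinuity of the optimal set mapping

Theorem 3.1 controls the finite limits of extreme optimal solutions. Under (A) the optimal sets may be unbounded, so we must also show that their extreme points do not escape to infinity. To this end we represent $\mathcal F^{op}$ through a polyhedral multifunction. Splitting off the strictly convex part in this way is familiar from the error bound theory of Luo and Tseng [15].

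Let $K:=\{e\in\mathbb R^n:(e,0)\in\operatorname{lin}f\}$, and let $P$ be the orthogonal projector onto $K^\perp$. Write $\partial_xf(x,b)$ for the projection of $\partial f(x,b)$ onto $\mathbb R^n$. By (4), $\partial_xf(x,b)=\partial_xf(Px,b)$. Since $f(\cdot,b)$ is affine on every segment of $\mathcal F^{op}(\pi)$, the projector $P$ takes a single value $s(\pi)$ on each nonempty $\mathcal F^{op}(\pi)$. Define

$$
\mathcal G(c,b,s):=\{x:\ Px=s,\ h(x,b)<+\infty,\ x\text{ minimizes }z\mapsto h(z,b)+c'z\text{ on }\mathbb R^n\}.
$$

**Lemma 4.1:** *Assume (A). Then $\mathcal G$ is polyhedral, and the following conditions are equivalent:*

(i) *$x\in\mathcal F^{op}(c,b)$;*

(ii) *$(-c,y)\in\partial\Phi(x,b)$ for some $y\in\mathbb R^m$;*

(iii) *$x\in\mathcal G(c+p,b,Px)$ for some $p\in\partial_xf(x,b)$.*

*For any $x$ and $p$ as in* (iii), *$\mathcal F^{op}(c,b)=\mathcal G(c+p,b,Px)$. In particular, the optimal sets are polyhedra.*

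**Proof:** Let $h(x,b)$ be finite. By Proposition 2.1 and the finiteness of $f$, the function $\Phi'((x,b);\cdot)$ is the support function of $\partial\Phi(x,b)=\partial f(x,b)+\partial h(x,b)$. The projection of this set onto $\mathbb R^n$ is closed, being the sum of a compact set and a polyhedron. Condition (i) says that $\Phi'((x,b);(e,0))\ge-c'e$ for all $e$, which means that $-c$ belongs to that projection. This proves (i) ⇔ (ii).

The same argument with $f=0$ shows that $x\in\mathcal G(c,b,s)$ if and only if $Px=s$ and $(-c,y)\in\partial h(x,b)$ for some $y$. Hence $\mathcal G$ is polyhedral, and (ii) ⇔ (iii).

Let $x,p$ be as in (iii), and let $Pz=Px$. By (4) and the subgradient inequality in the directions $\pm(z-x)$, we have $f(z,b)-f(x,b)=p'(z-x)$. Thus $z$ is optimal for (1) exactly when $h(z,b)+(c+p)'z=h(x,b)+(c+p)'x$. Since $P$ is constant on $\mathcal F^{op}(c,b)$, the stated equality follows. Finally, a convex finite union of polyhedra is a polyhedron [2, Lemma 2.50]. ■

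**Lemma 4.2:** *Assume (A), and let $\pi^k=(c^k,b^k)\to\bar\pi$ in $\operatorname{dom}\mathcal F^{op}$. Along a subsequence, there are $\theta^k\to\bar\theta$ such that $\mathcal F^{op}(\pi^k)=\mathcal G(\theta^k)$ and $\bar S=\mathcal G(\bar\theta)$.*

**Proof:** *Step 1.* Suppose first that $s(\pi^k)$ converges to some $s$. By Lemma 4.1, $\mathcal F^{op}(\pi^k)=\mathcal G(\theta^k)$, where

$$
\theta^k=(c^k+p^k,b^k,s(\pi^k)),\qquad p^k\in\partial_xf(s(\pi^k),b^k).
$$

The mapping $\partial f$ is locally bounded and has a closed graph. So, along a subsequence, $p^k\to p\in\partial_xf(s,\bar b)$ and $\theta^k\to\bar\theta:=(\bar c+p,\bar b,s)$. Since $\operatorname{dom}\mathcal G$ is closed, there is $x\in\mathcal G(\bar\theta)$. Then $Px=s$ and $p\in\partial_xf(x,\bar b)$. Lemma 4.1 gives $\bar S=\mathcal G(\bar\theta)$, and in particular $s=s(\bar\pi)$.

It remains to show that $\{s(\pi^k)\}$ is bounded.

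*Step 2.* We claim that if $\pi\in\operatorname{dom}\mathcal F^{op}$ and $\|s(\pi)-s(\bar\pi)\|>1$, then some $\tilde\pi\in\operatorname{dom}\mathcal F^{op}$ satisfies

$$
\|s(\tilde\pi)-s(\bar\pi)\|=1,\qquad\|\tilde\pi-\bar\pi\|_2\le\|\pi-\bar\pi\|_2,\tag{6}
$$

where $\|\cdot\|_2$ is the Euclidean norm. Define

$$
\mathcal M(x,y):=\{(\bar c-c,\,b-\bar b):\ (-c,y)\in\partial\Phi(x,b)\}.
$$

Its graph arises from that of $\partial\Phi$ by exchanging $b$ with $y$ and translating. These operations preserve the monotonicity relation, so $\mathcal M$ is maximal monotone. Its resolvents $J_t:=(\mathrm{Id}+t\mathcal M)^{-1}$, $t>0$, are therefore single-valued, everywhere defined and nonexpansive [2, Theorems 12.12 and 12.17]. By Lemma 4.1, $\mathcal M$ has zeros, and their $x$-components belong to $\bar S$.

For the given $\pi=(c,b)$, choose $w=(x,y)$ with $v:=(\bar c-c,b-\bar b)\in\mathcal M(w)$. Put $w_t=(x_t,y_t):=J_t(w)$ and $v_t:=(w-w_t)/t\in\mathcal M(w_t)$. Monotonicity gives $(v-v_t)'v_t\ge0$, so $\|v_t\|_2\le\|v\|_2$. Thus $x_t$ is optimal for a parameter $\pi_t$ with $\|\pi_t-\bar\pi\|_2\le\|\pi-\bar\pi\|_2$, and $w_t\to w$ as $t\downarrow0$.

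The identity $w_t=J_\tau(w+(\tau-t)v_t)$ gives $\|w_t-w_\tau\|_2\le|t-\tau|\,\|v\|_2$, so the path $t\mapsto w_t$ is continuous. It is bounded, because the resolvents fix the zeros of $\mathcal M$. Hence $v_t\to0$ as $t\to\infty$, and every cluster point of $w_t$ as $t\to\infty$ is a zero of $\mathcal M$. So $s(\pi_t)=Px_t$ moves continuously from $s(\pi)$ to $s(\bar\pi)$, and the intermediate value theorem gives (6).

*Step 3.* If $\{s(\pi^k)\}$ were unbounded, Step 2 would provide $\tilde\pi^k\to\bar\pi$ with $\|s(\tilde\pi^k)-s(\bar\pi)\|=1$. A subsequence of $\{s(\tilde\pi^k)\}$ would converge to a point other than $s(\bar\pi)$, contradicting Step 1. ■

**Proposition 4.1:** *Assume (A) or (B), and let $\pi^k\to\bar\pi$ in $\operatorname{dom}\mathcal F^{op}$. Along a subsequence, there are $z^k\in\mathcal E^{op}(\pi^k)$ such that*

$$
d(z^k,\bar S)=\Delta(\pi^k)\quad\text{and}\quad z^k\to x\in\mathcal E^{op}(\bar\pi).
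$$

**Proof:** We first show that, along a subsequence, $\Delta(\pi^k)\to0$ and the sets $\mathcal E^{op}(\pi^k)$ are uniformly bounded. Under (B) this is immediate.

Under (A), take $\theta^k\to\bar\theta$ from Lemma 4.2. Theorem 2.1 gives $\Delta(\pi^k)\to0$. By polyhedrality,

$$
\mathcal G(\theta)\cap L^\perp=\bigcup_j\{z:\ B_jz\le\psi_j(\theta)\}
$$

for finitely many fixed matrices $B_j$ and affine maps $\psi_j$. A point of $\mathcal E^{op}(\pi^k)$ is a vertex of any member of this union, at $\theta=\theta^k$, that contains it. It is therefore the value at $\theta^k$ of one of finitely many affine maps, obtained by inverting square submatrices of the $B_j$. Uniform boundedness follows.

For large $k$, the convex function $d(\cdot,\bar S)$ is bounded on $\mathcal F^{op}(\pi^k)$, and it is invariant under $L$. The set $\mathcal F^{op}(\pi^k)\cap L^\perp$ is a polyhedron without lines under (A), and is compact under (B). In both cases the supremum $\Delta(\pi^k)$ is attained at an extreme point $z^k$ of this set [13, Corollaries 32.3.2 and 32.3.4]. Along a further subsequence, $z^k\to x\in\bar S\cap L^\perp$.

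Suppose that $x\notin\mathcal E^{op}(\bar\pi)$. Then $x\pm e\in\bar S$ for some nonzero $e\in L^\perp$. Theorem 3.1 gives $z^k\pm\varepsilon e\in\mathcal F^{op}(\pi^k)\cap L^\perp$ for large $k$, contradicting the extremality of $z^k$. ■

We can now state the main theorem. Its final passage to the limit along farthest points is the one used in [11, Theorem 1]. Proposition 4.1 adds that a limit exists even for unbounded optimal sets, and that it is an extreme point.

**Theorem 4.1:** *Consider problem (1) with $\bar\pi\in\operatorname{dom}\mathcal F^{op}$, and assume (A) or (B). Then, for every $q>0$,*

$$
\operatorname{Lipusc}_q\mathcal F^{op}(\bar\pi)=\max_{x\in\mathcal E^{op}(\bar\pi)}\operatorname{clm}_q\mathcal F^{op}(\bar\pi,x),
$$

*where both sides may be $+\infty$. Under (A), the set $\mathcal E^{op}(\bar\pi)$ is finite.*

**Proof:** By (3), we may assume that the left side is positive. Choose $\pi^k\to\bar\pi$ in $\operatorname{dom}\mathcal F^{op}$ such that $\Delta(\pi^k)/\|\pi^k-\bar\pi\|^q$ tends to it. With $z^k$ and $x$ from Proposition 4.1,

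$$
\operatorname{Lipusc}_q\mathcal F^{op}(\bar\pi)=\lim_k\frac{d(z^k,\bar S)}{\|\pi^k-\bar\pi\|^q}\le\operatorname{clm}_q\mathcal F^{op}(\bar\pi,x).
$$

Together with (3), this proves the equality and shows that the maximum is attained. Under (A), $\bar S$ is a polyhedron by Lemma 4.1, so $\mathcal E^{op}(\bar\pi)$ is finite. ■

**Remark 4.1:** (i) Proposition 4.1 applies to every sequence of parameters converging to $\bar\pi$ in $\operatorname{dom}\mathcal F^{op}$. Hence Theorem 4.1 holds for any norm on the parameter space. It also holds if, on both sides, $\pi$ is restricted to an arbitrary set containing $\bar\pi$.

(ii) Condition (B) holds if $\bar S$ is bounded and there is a Slater point, that is, some $\hat x$ with $h(\hat x,\bar b)<+\infty$ and $g_i(\hat x,\bar b)<0$ for all $i$.

To see this, suppose that $\pi^k\to\bar\pi$ and that $z^k\in\mathcal F^{op}(\pi^k)$ satisfies $d(z^k,\bar S)\ge\varepsilon>0$. Fix $x\in\bar S$, which is a limit of Slater points. By Theorem 2.1 applied to $b\mapsto\operatorname{dom}h(\cdot,b)$, each Slater point is a limit of feasible points of $\pi^k$. So there are feasible $x^k\to x$, and their objective values tend to the nominal optimal value. For large $k$, choose a point of $[x^k,z^k]$ at distance $\varepsilon$ from $\bar S$. Its objective value is at most that of $x^k$. These points form a bounded sequence, and any cluster point belongs to $\bar S$ because $\Phi$ is closed. This is a contradiction.

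## 5. Point-based formulae in linear and quadratic optimization

Except in Corollary 5.1, this section deals with

$$
\text{minimize }\ \tfrac12x'Qx+c'x\quad\text{subject to}\quad a_t'x\le b_t,\quad t\in T:=\{1,\dots,m\},\tag{7}
$$

where $Q$ is symmetric positive semidefinite, possibly zero. Let $A$ have rows $a_t'$. Put $C_D:=\operatorname{cone}\{a_t,\ t\in D\}$ for $D\subset T$, and $T(x):=\{t\in T:a_t'x=\bar b_t\}$.

For $x\in\bar S$ put $\xi:=Qx+\bar c$. The nominal objective at a feasible $z$ exceeds the optimal value by $\xi'(z-x)+\frac12(z-x)'Q(z-x)$, and both terms are nonnegative. Hence

$$
\bar S=\{z:\ Az\le\bar b,\ Q(z-x)=0,\ \xi'(z-x)=0\}.\tag{8}
$$

In particular, $\xi$ does not depend on $x\in\bar S$, and the normal cone to $\bar S$ at $x$ is

$$
N(x)=C_{T(x)}+\operatorname{span}\{\xi\}+Q(\mathbb R^n).
$$

We shall use the identity

$$
d(z,\bar S)=\max\{u'(z-x):\ x\in\mathcal E^{op}(\bar\pi),\ u\in N(x),\ \|u\|_*\le1\}.\tag{9}
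$$

Indeed, $u'(z-x)\le\|u\|_*\,d(z,\bar S)$ for every $x\in\bar S$ and $u\in N(x)$. Conversely, if $p$ is a nearest point to $z$ in $\bar S$, separation gives $u\in N(p)$ with $\|u\|_*\le1$ and $u'(z-p)=d(z,\bar S)$. The maximum $u'p$ of this functional over $\bar S$ is also attained on $\mathcal E^{op}(\bar\pi)$.

### 5.1. Sharp constants on balls and Hoffman moduli

Let $\alpha=1$ stand for canonical perturbations, with parameter set $\Pi_1:=\mathbb R^n\times\mathbb R^m$. Let $\alpha=0$ stand for right-hand side perturbations, with $\Pi_0:=\{\bar c\}\times\mathbb R^m$. For $0<\rho\le+\infty$, define

$$
H_\alpha(\rho):=\sup\left\{\frac{\Delta(\pi)}{\|\pi-\bar\pi\|}:\ \pi\in\Pi_\alpha,\ \|\pi-\bar\pi\|<\rho\right\}.
$$

Then

$$
\lim_{\rho\downarrow0}H_1(\rho)=\operatorname{Lipusc}\mathcal F^{op}(\bar\pi),\qquad H_1(+\infty)=\operatorname{Hof}\mathcal F^{op}(\bar\pi),\qquad H_0(+\infty)=\operatorname{Hof}\mathcal F^{op}_{\bar c}(\bar b).
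$$

Fix $\alpha$. For $D\subset T$, let $G_D$ be the closed convex set of pairs $(z,r)\in\mathbb R^n\times\mathbb R_+$ satisfying

$$
a_t'z-\bar b_t\le r\ \ (t\in T),\qquad\bar b_t-a_t'z\le r\ \ (t\in D),\qquad d_*(-Qz-\bar c,\,C_D)\le\alpha r.
$$

Put $\rho_D:=\inf\{r:(z,r)\in G_D\}$. For $x\in\bar S$, put $\gamma_x(\lambda,w):=\lambda'(\bar b-Ax)+\xi'w$ and

$$
W_{D,\rho}(x):=\left\{A'\lambda-Qw\ \middle|\ \begin{array}{l}\lambda_t\ge0\ \ (t\in T\setminus D),\quad a_t'w\le0\ \ (t\in D),\\[2pt]\gamma_x(\lambda,w)\le0,\quad\|\lambda\|_1+\alpha\|w\|+\gamma_x(\lambda,w)/\rho\le1\end{array}\right\},
$$

where $\lambda\in\mathbb R^m$ and $w\in\mathbb R^n$. These objects are built from the nominal data and $\rho$ only.

**Lemma 5.1:** *A point $z$ is optimal for some $\pi\in\Pi_\alpha$ with $\|\pi-\bar\pi\|\le r$ if and only if $(z,r)\in G_D$ for some $D\subset T$.*

**Proof:** For necessity, let $D$ be the set of indices active at $z$ in problem $\pi$, and apply the Karush–Kuhn–Tucker (KKT) conditions.

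For sufficiency, put $b_t:=a_t'z$ for $t\in D$ and $b_t:=\bar b_t+r$ otherwise. Put $c:=-Qz-u$, where $u$ is a nearest point to $-Qz-\bar c$ in $C_D$ for the dual norm. Then $z$ satisfies the KKT conditions for $(c,b)$, with $\|b-\bar b\|_\infty\le r$ and $\|c-\bar c\|_*\le\alpha r$. ■

**Lemma 5.2:** *Let $x\in\bar S$ and $\rho_D<\rho$. Then $v\in W_{D,\rho}(x)$ if and only if*

$$
v'(z-x)\le r\quad\text{for all }(z,r)\in G_D\text{ with }r\le\rho.\tag{10}
$$

**Proof:** Let $v=A'\lambda-Qw$ with $\lambda,w$ as in the definition of $W_{D,\rho}(x)$, and let $(z,r)$ be as in (10). The sign conditions give $\lambda'(Az-\bar b)\le r\|\lambda\|_1$ and $-w'(Qz+\bar c)\le\alpha r\|w\|$. Adding these, and using $\gamma_x(\lambda,w)\le0$ and $r\le\rho$, we obtain

$$
v'(z-x)\le r\big(\|\lambda\|_1+\alpha\|w\|\big)+\gamma_x(\lambda,w)\le r\big(\|\lambda\|_1+\alpha\|w\|+\gamma_x(\lambda,w)/\rho\big)\le r.
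$$

Conversely, assume (10). Write the last condition defining $G_D$ as

$$
Qz+\bar c+\sum_{t\in D}\mu_ta_t+u=0,\qquad\mu\ge0,\qquad\|u\|_*\le r,
$$

where the variable $u$ and its constraint are omitted if $\alpha=0$. Consider the convex problem of minimizing $r-v'(z-x)$ subject to $(z,r)\in G_D$ and $r\le\rho$. It is feasible and its value is nonnegative. Its only possible nonaffine constraint is $\|u\|_*\le r$. This holds strictly at some feasible point, since $\rho_D<\rho$ and $r$ can be increased.

By the Lagrange multiplier theorem [13, Theorem 28.2], there are $\lambda^+\in\mathbb R^T_+$, $\lambda^-\in\mathbb R^D_+$, $w\in\mathbb R^n$ and $\eta,\sigma\ge0$ such that

$$
\begin{aligned}
r-v'(z-x)&+\sum_{t\in T}\lambda_t^+(a_t'z-\bar b_t-r)+\sum_{t\in D}\lambda_t^-(\bar b_t-a_t'z-r)\\
&-w'\Big(Qz+\bar c+\sum_{t\in D}\mu_ta_t+u\Big)+\eta(\|u\|_*-r)+\sigma(r-\rho)\ \ge\ 0
\end{aligned}
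$$

for all $z$, $u$, $\mu\ge0$ and $r\ge0$. Here $\eta=0$ if $\alpha=0$. If $\rho=+\infty$, the last term is omitted and $\sigma=0$.

Extend $\lambda^-$ by zeros and put $\lambda:=\lambda^+-\lambda^-$. Varying $z$ gives $v=A'\lambda-Qw$. Varying $\mu$ gives $a_t'w\le0$ for $t\in D$. Varying $u$ gives $\alpha\|w\|\le\eta$. Letting $r\to\infty$ then gives $\|\lambda\|_1+\alpha\|w\|\le1+\sigma$.

Finally, take $z=x$ and all other variables zero. This gives $\gamma_x(\lambda,w)\le0$ and $\gamma_x(\lambda,w)/\rho\le-\sigma$. Hence $v\in W_{D,\rho}(x)$. ■

**Theorem 5.1:** *Consider problem (7) with $\bar\pi\in\operatorname{dom}\mathcal F^{op}$. For $\alpha\in\{0,1\}$ and $0<\rho\le+\infty$,*

$$
H_\alpha(\rho)=\max_{x\in\mathcal E^{op}(\bar\pi)}\ \max_{\substack{D\subset T\\ \rho_D<\rho}}\ d_*\big(0,\ N(x)\setminus W_{D,\rho}(x)\big)^{-1}.\tag{11}
$$

*In particular, for $\rho=+\infty$ the right side equals $\operatorname{Hof}\mathcal F^{op}(\bar\pi)$ if $\alpha=1$, and $\operatorname{Hof}\mathcal F^{op}_{\bar c}(\bar b)$ if $\alpha=0$.*

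**Proof:** Let $0<\kappa<+\infty$. By Lemma 5.1, $H_\alpha(\rho)\le\kappa$ if and only if, for each $D$ with $\rho_D<\rho$,

$$
d(z,\bar S)\le\kappa r\quad\text{for all }(z,r)\in G_D\text{ with }r<\rho.
$$

By convexity of $G_D$ and continuity, we may replace $r<\rho$ with $r\le\rho$. By (9) and Lemma 5.2, the resulting condition is equivalent to

$$
\{v\in N(x):\ \|v\|_*\le1/\kappa\}\subset W_{D,\rho}(x)\quad\text{for all }x\in\mathcal E^{op}(\bar\pi).
$$

This inclusion implies $d_*(0,N(x)\setminus W_{D,\rho}(x))\ge1/\kappa$, and it follows from the corresponding strict inequality. Taking the infimum over $\kappa$ proves (11). ■

**Remark 5.1:** In LP, $d_*(-\bar c,C_D)$ is a constant, so $G_D\cap\{r\le\rho\}$ is a polyhedron for every norm. It suffices to test (10) on its finitely many generating points and directions, and this describes $W_{D,\rho}(x)$ by finitely many linear inequalities. Formula (11) then reduces to finitely many convex minimum norm problems, each over the intersection of $N(x)$ with an open half-space.

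The constant $H_0(+\infty)$ is known to be finite in LP (see [8]). Under canonical perturbations we have the following criterion.

**Proposition 5.1:** *For problem (7), $\operatorname{Hof}\mathcal F^{op}(\bar\pi)$ is finite if and only if $\bar c'y=0$ for all $y\in R:=\{y:Ay\le0,\ Qy=0\}$.*

**Proof:** By (8), applied at $(c,b)$, every nonempty $\mathcal F^{op}(c,b)$ is a polyhedron with recession cone $\{y\in R:c'y=0\}$. Also by (8), $\bar c'z$ is constant on $\bar S$.

Problem $(0,\bar b)$ is feasible and bounded below, so it is solvable by the Frank–Wolfe theorem. Its optimal set has recession cone $R$. If $\bar c'y\ne0$ for some $y\in R$, then $\Delta(0,\bar b)=+\infty$.

Otherwise $R$ is the recession cone of $\bar S$, and so $\Delta$ is finite everywhere. The graph of $\mathcal F^{op}$ is the union over $D\subset T$ of the polyhedra

$$
\{(\pi,z):\ Az\le b,\ \ a_t'z=b_t\ (t\in D),\ \ -Qz-c\in C_D\}.
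$$

Fix one of them, and let $\pi_D$ be a nearest point to $\bar\pi$ in its projection onto the parameter space. By Theorem 2.1, there is $\ell_D$ such that every $(\pi,z)$ in this polyhedron satisfies

$$
d(z,\bar S)\le\ell_D\|\pi-\pi_D\|+\Delta(\pi_D)\le\Big(2\ell_D+\frac{\Delta(\pi_D)}{\|\pi_D-\bar\pi\|}\Big)\|\pi-\bar\pi\|.
$$

The quotient is finite, since $\Delta(\bar\pi)=0$. ■

**Example 5.1:** Consider the linear program of [3, Example 5.1] in the Euclidean plane:

$$
a_1=\binom10,\quad a_2=\binom01,\quad a_3=\binom11,\quad a_4=\binom{-1/2}{1/2},\quad\bar c=\binom{-1}{-1},\quad\bar b=(-1,-1,-1,1)'.
$$

It is shown there that the Lipschitz upper semicontinuity modulus is $\sqrt2$ and that both Hoffman moduli are at least $\sqrt{10}$. We determine them exactly.

Here $\bar S=\{x\}$ with $x=(-1,-1)'$. For $\alpha=0$, every nonempty $G_D$ is contained in $G_{\{1,2\}}$, $G_{\{3\}}$ or $G_{\{1,4\}}$. Write $y=z-x$.

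- On $G_{\{1,2\}}$ we have $|y_1|,|y_2|\le r$.
- On $G_{\{3\}}$ we have $r\ge1/3$, and $y$ lies in the triangle with vertices $(r,r)'$, $(r,1-2r)'$ and $(1-2r,r)'$.
- On $G_{\{1,4\}}$ we have $|y_1|\le r$ and $2-3r\le y_2\le r$.

In all cases $\|y\|^2\le r^2+\max\{r,3r-2\}^2$. For $r\le1$, equality holds on $G_{\{1,2\}}$ at $y=(-r,-r)'$. For $r\ge1$, it holds on $G_{\{1,4\}}$ at $y=(-r,2-3r)'$. By Lemma 5.1,

$$
H_0(\rho)=\sqrt{1+\max\{1,\,3-2/\rho\}^2}.
$$

So the constant $\sqrt2$ is valid exactly up to radius $1$, and $\operatorname{Hof}\mathcal F^{op}_{\bar c}(\bar b)=\sqrt{10}$. Proposition 5.1 with $y=(-1,-1)'$ gives $\operatorname{Hof}\mathcal F^{op}(\bar\pi)=+\infty$.

### 5.2. Calmness and Lipschitz upper semicontinuity moduli

For $x\in\bar S$, let $\mathcal K(x):=\{D\subset T(x):-\xi\in C_D\}$. For $D\in\mathcal K(x)$, put

$$
W_D(x):=\operatorname{conv}\Big(\{a_t,\ t\in T(x)\}\cup\{-a_t,\ t\in D\}\cup\{-Qw:\ \|w\|\le1,\ \xi'w=0,\ a_t'w\le0\ (t\in D)\}\Big).
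$$

The first two sets are those of the LP formula [7, Corollary 4.1], in the form given in [8, Theorem 2]. The third accounts for the curvature of the objective.

**Theorem 5.2:** *For problem (7) and every $x\in\bar S$,*

$$
\operatorname{clm}\mathcal F^{op}(\bar\pi,x)=\max_{D\in\mathcal K(x)}d_*\big(0,\ N(x)\setminus W_D(x)\big)^{-1}.\tag{12}
$$

*Consequently,*

$$
\operatorname{Lipusc}\mathcal F^{op}(\bar\pi)=\max_{x\in\mathcal E^{op}(\bar\pi)}\ \max_{D\in\mathcal K(x)}d_*\big(0,\ N(x)\setminus W_D(x)\big)^{-1}.\tag{13}
$$

**Proof:** Take $\alpha=1$, and note that $D\in\mathcal K(x)$ if and only if $(x,0)\in G_D$. For such $D$, the sign conditions defining $W_{D,+\infty}(x)$ make $\xi'w$ and every $\lambda_t(\bar b_t-a_t'x)$ nonnegative. Thus $\gamma_x(\lambda,w)\le0$ means that $\xi'w=0$ and that $\lambda$ vanishes outside $T(x)$. It follows that $W_{D,+\infty}(x)=W_D(x)$. Denote the right side of (12) by $\kappa_0$.

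Let $\kappa>\operatorname{clm}\mathcal F^{op}(\bar\pi,x)$, $D\in\mathcal K(x)$ and $(z,r)\in G_D$. By convexity, $(x+\tau(z-x),\tau r)\in G_D$ for $\tau\in[0,1]$. By Lemma 5.1, $d(x+\tau(z-x),\bar S)\le\kappa\tau r$ for small $\tau>0$. Hence $v'(z-x)\le r$ for every $v\in N(x)$ with $\|v\|_*\le1/\kappa$. By Lemma 5.2, all these $v$ belong to $W_D(x)$, so $\kappa_0\le\kappa$.

Conversely, let $\kappa>\kappa_0$. Take $(\pi,z)\in\operatorname{gph}\mathcal F^{op}$ sufficiently close to $(\bar\pi,x)$, and put $r:=\|\pi-\bar\pi\|$. Then $(z,r)\in G_D$ for some $D$. As there are finitely many sets $G_D$ and all are closed, this $D$ belongs to $\mathcal K(x)$.

A nearest point $p$ to $z$ in $\bar S$ is close to $x$, so $T(p)\subset T(x)$ and $N(p)\subset N(x)$. Choose $u\in N(p)$ with $\|u\|_*\le1$ and $u'(z-p)=d(z,\bar S)$. Since $u$ is normal to $\bar S$ at both points, $u'p=u'x$. Since $\kappa>\kappa_0$, we have $u/\kappa\in W_D(x)$. Lemma 5.2 now gives $d(z,\bar S)=u'(z-x)\le\kappa r$.

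This proves (12), and (13) follows from Theorem 4.1. ■

**Example 5.2:** Minimize $\frac12x^2+cx$ in $\mathbb R$ subject to $\delta x\le b$, where $\delta>0$ and $\bar\pi=(0,0)$. Then $\mathcal K(0)=\{\emptyset,\{1\}\}$, $N(0)=\mathbb R$, and

$$
W_\emptyset(0)=[-1,\max\{1,\delta\}],\qquad W_{\{1\}}(0)=[-\delta,\max\{1,\delta\}].
$$

Formula (13) gives $\max\{1,1/\delta\}$, in agreement with the explicit solution $\min\{-c,b/\delta\}$. With $c$ fixed, the modulus is $1/\delta$.

So, unlike in LP, perturbations of $c$ cannot be discarded when $\delta>1$, and the minimal members of $\mathcal K(x)$ do not suffice when $\delta<1$. For the Lipschitz modulus, the latter phenomenon was observed in [10].

**Corollary 5.1:** *Replace $\frac12x'Qx$ in (7) with a faithfully convex function $f\in C^2(\mathbb R^n)$. Then $Q:=\nabla^2f(x)$ and $\xi:=\nabla f(x)+\bar c$ do not depend on $x\in\bar S$. If (8) holds with these $Q$ and $\xi$, then $\operatorname{Lipusc}\mathcal F^{op}(\bar\pi)$ is finite and given by (13). Otherwise it is $+\infty$.*

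**Proof:** Fix $x\in\bar S$. We have $\bar S\subset x+K$, and $\nabla f$ is invariant under translations in $K$. This proves the first assertion and shows that $QK=\{0\}$.

Let $\widetilde{\mathcal F}^{op}$ be the argmin mapping obtained by replacing $f$ with its second-order Taylor polynomial at $x$. Then $\widetilde S:=\widetilde{\mathcal F}^{op}(\bar\pi)$ is the right side of (8). The remainder $\omega(z):=\nabla f(z)-\nabla f(x)-Q(z-x)$ is invariant under $K$. Hence it vanishes on $x+K$, and $\omega(z)=o(d(z,x+K))$. The KKT conditions give

$$
z\in\mathcal F^{op}(c,b)\iff z\in\widetilde{\mathcal F}^{op}(c+\omega(z),b).\tag{14}
$$

In particular, $\bar S=\widetilde S\cap(x+K)$.

Suppose that $\widetilde S=\bar S$. For each $\varepsilon>0$ we have $\|\omega(z)\|_*\le\varepsilon\,d(z,\bar S)$ near $\bar S$. By (14), a calmness constant $\kappa$ for either mapping at a point of $\bar S$ yields the constant $\kappa/(1-\kappa\varepsilon)$ for the other, whenever $\kappa\varepsilon<1$. So their calmness moduli coincide, and these are finite by Theorem 2.1. Theorems 4.1 and 5.2 give (13).

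Suppose instead that $z\in\widetilde S\setminus\bar S$, so that $z-x\notin K$. For $\tau\in\,]0,1]$, the point $z_\tau:=x+\tau(z-x)$ belongs to $\widetilde S$. By (14), it belongs to $\mathcal F^{op}(\bar c-\omega(z_\tau),\bar b)$. Since $\omega(z_\tau)=o(\tau)$ and $d(z_\tau,\bar S)\ge\tau\,d(z-x,K)>0$, the modulus is infinite. ■

## 6. Conclusions and perspectives

Formula (2) does not depend on a linear objective or on a polyhedral graph. It follows from a local invariance of the optimal sets, which holds for faithfully convex and PLQ data. Under linear constraints, the semi-local modulus of every Hölder order is determined by finitely many local moduli, however degenerate or unbounded the optimal set may be. Example 1.1 shows that, for general smooth convex objectives, the two sides of (2) can differ by an arbitrarily large factor.

For linear and convex quadratic programs, the same extreme points determine the sharp constant at every radius. Formula (13) involves the KKT index sets of the nominal problem. Formula (11) involves all index sets that become KKT sets within the given radius, and it includes the two Hoffman moduli of [3, Section 5.1].

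Two questions are not settled here. We do not know how far the boundedness in (B) can be relaxed under nonlinear constraints. Also, (11) and (13) may have exponentially many terms, and no efficient evaluation is claimed. It would be useful to identify classes of problems for which a small family of index sets suffices.
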